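\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\BIC}{\mathrm{BIC}}

\title{{\bf A Short Proof of the Information Gap\\
in Binomial Logistic Mixtures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the quartic detectability law of Hayashida
and Sugasawa: a two-component binomial logistic mixture with separation $\rho$
lies at Kullback--Leibler divergence $J_m\rho^4+o(\rho^4)$ from the
one-component family, with an explicit coefficient $J_m$. We write the
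likelihood ratio as a product over the $m$ trials. Single trials and pairs of
trials contribute orthogonal terms, which give the two parts of $J_m$, and
convexity handles the minimization over the one-component family. The proof
rests on one elementary lemma. It is uniform in the parameters and needs only
four moments of the covariates. The quadratic law for label recoverability and
the existence of a regime in which BIC detects a mixture with uninformative
labels follow from the same calculation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A mixture of regressions can be fitted either to describe a heterogeneous
response or to assign observations to groups. These aims lead to different
selection criteria, such as the Bayesian information criterion
\citep[BIC;][]{schwarz1978} and the integrated completed likelihood
\citep{biernacki2000}. \citet{hayashida2026} quantified the difference for
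two-component binomial logistic mixtures. Their main theorem states that the
Kullback--Leibler (KL) divergence from the mixture to the best one-component
model is $J_m\rho^4+o(\rho^4)$ as the separation $\rho$ tends to zero, and
identifies $J_m$. They also showed that the information in a response about its
label is of order $\rho^2$. Their proof of the quartic law, the only one known
to us, passes through more than a dozen auxiliary statements. It splits the
divergence into a mean-mismatch part and an over-dispersion part. The first is
treated by weighted $L^2$ expansions and a two-stage localization of the
minimizer, and the second by Bartlett identities and the third and fourth
binomial moments.

Local calculations of this type have a long history. Approximating a narrow
mixture by the second derivative of its kernel underlies the classical tests
for over-dispersion and heterogeneity \citep{tarone1979,cox1983,chesher1984},
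and the relation between mutual information and Fisher information for weak
signals appears in \citet{ibragimov1972}. \citet{balanov2026} obtain the
leading term of the divergence between two weak-signal latent-variable models
by expanding both likelihood ratios against a common reference law. For binary
trials, expansion in products of centered indicators goes back to
\citet{bahadur1961}. Its symmetric form is the expansion in Krawtchouk
polynomials, which \citet{harremoes2020} use to bound divergences from a
binomial law and \citet{kania2025} use for binomial mixtures.
\citet{hjort1993} showed how convexity removes the need to localize a minimizer
separately, with logistic regression among their applications.

Our proof combines these standard tools. From \citet{hayashida2026} we keep the
weighted-center parametrization and the scale $\rho^2$ for the one-component
coefficient, but we do not split the divergence. We compare both the mixture
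and its competitor with the binomial law at the center and multiply out the
likelihood ratio over the trials. Only two terms matter, a sum over the $m$
trials and a sum over the $\binom m2$ pairs of trials. They are orthogonal, so
both parts of $J_m$ come from the variance of a single Bernoulli variable. The
resulting remainder is uniform in the success probability, even near $0$ and
$1$, and can be integrated over the covariates without weights. The convexity
argument of \citet[Lemma~2]{hjort1993}, which we reproduce, then finishes the
proof.

The shorter argument also gives somewhat more. A fourth moment of the
covariates replaces the weighted eighth moments assumed in the original, and
the expansion is uniform in the mixing weight, the center and the direction of
separation.

Section~\ref{sec:model} sets out the model and states the two local laws and
their consequence for BIC. Section~\ref{sec:discussion} comments on the scope
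of the method. Complete proofs appear in the Supplementary Material that
follows the references, where Sections~\ref{sec:SM-lemma}
and~\ref{sec:SM-quartic} contain the whole proof of the quartic law.

\section{Detectability and Recoverability}
\label{sec:model}

\subsection{Model and notation}

Fix a number of trials $m\ge1$, let $\psi(t)=1/(1+e^{-t})$, and let $f_t$ be
the probability mass function of $\Bin(m,\psi(t))$. For $y\in\{0,\dots,m\}$,
the function
\[
\log f_t(y)=\log\binom my+ty-m\log(1+e^t)
\]
is concave in $t$, with derivative $y-m\psi(t)\in[-m,m]$. Given
$\pi\in(0,1)$, put
\[
v=\pi(1-\pi),\qquad g_{t,s}=\pi f_{t+(1-\pi)s}+(1-\pi)f_{t-\pi s}.
\]
The bound on the derivative shows that, for all real $t,s,r$,
\begin{equation}\label{eq:lip}
\bigl|\log(f_{t+r}/f_t)\bigr|\le m|r|,\qquad
\bigl|\log(g_{t,s}/f_t)\bigr|\le m|s|.
\end{equation}

The mixture model has parameter
$\theta=(\pi,\beta_0,\Delta)\in(0,1)\times\R^p\times\R^p$ and component
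coefficients $\beta_1=\beta_0+(1-\pi)\Delta$ and $\beta_2=\beta_0-\pi\Delta$. A
label $Z\in\{1,2\}$ with $\Pr(Z=1)=\pi$ is drawn independently of the covariate
$X\in\R^p$, and the response $Y$ has conditional law $f_{X^\top\beta_Z}$. Given
$X$ alone, $Y$ therefore has law $g_{X^\top\beta_0,X^\top\Delta}$. The
\emph{detectability} and \emph{recoverability} of \citet{hayashida2026} are
\begin{align*}
D_m^*(\theta)&=\inf_{\gamma\in\R^p}
\E\bigl[\KL(g_{X^\top\beta_0,X^\top\Delta}\,\|\,f_{X^\top\gamma})\bigr],\\
R_m^*(\theta)&=I(Z;Y\mid X)
=\E\bigl[\KL(f_{X^\top\beta_Z}\,\|\,g_{X^\top\beta_0,X^\top\Delta})\bigr].
\end{align*}
With $\Sigma=\E[XX^\top]$, the separation is
$\rho=(\Delta^\top\Sigma\Delta)^{1/2}$. We take $\rho>0$ and write
$u=\Delta/\rho$, so that $u^\top\Sigma u=1$.

\subsection{Information gap}
\label{sec:local}

The law of $X$ is held fixed, and two conditions are imposed.
\begin{itemize}
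\item[(C1)] The center $\beta_0$ lies in a compact set $\cB\subset\R^p$.
\item[(C2)] $\Sigma$ is positive definite and $\E[\|X\|^4]<\infty$.
\end{itemize}
Both follow from Assumptions (A1) and (A2) of \citet{hayashida2026}. Their (A3)
requires, among other things, that $\E[\|X\|^8/\psi'(X^\top\beta)]$ be finite
for $\beta$ near $\cB$. This is an exponential-moment condition, because
$1/\psi'(t)\ge e^{|t|}$, and we do not use it.

We begin with the divergence at a single covariate value.

\begin{lemma}[Uniform expansion of the conditional KL]
\label{lem:local}
Let $t\in\R$, $\pi\in(0,1)$ and $\delta>0$. If $|s|\le\delta$ and
$|r|\le\delta^2$, then
\[
\KL(g_{t,s}\,\|\,f_{t+r})
=\frac m2\,\frac{\{v\psi''(t)s^2/2-\psi'(t)r\}^2}{\psi'(t)}
+\frac{m(m-1)}4\,v^2\psi'(t)^2s^4
+O\bigl(\min(\delta^4,\delta^5)\bigr),
\]
where the implied constant depends only on $m$.
\end{lemma}

The first term comes from single trials and the second from pairs of trials.
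The shift $r$ of the competitor enters only the first term, so a one-component
fit can reduce that term but not the other. Averaging over $X$ and minimizing
gives the main result, which contains Theorem~1 of \citet{hayashida2026}.

\begin{theorem}[Quartic law for detectability]
\label{thm:quartic}
Suppose that (C1) and (C2) hold. As $\rho\to0$, uniformly in $(\pi,\beta_0,u)$,
\[
D_m^*(\theta)=J_m\rho^4+o(\rho^4),\qquad
J_m=m\kappa+\frac{m(m-1)}4\bar\lambda,
\]
where
\begin{align*}
\kappa&=\frac12\inf_{b\in\R^p}\E\left[
\frac{\{v\psi''(X^\top\beta_0)(X^\top u)^2/2-\psi'(X^\top\beta_0)X^\top b\}^2}
{\psi'(X^\top\beta_0)}\right],\\
\bar\lambda&=v^2\,\E\bigl[\psi'(X^\top\beta_0)^2(X^\top u)^4\bigr].
\end{align*}
If $\E[\|X\|^5]<\infty$, the remainder is $O(\rho^5)$.
\end{theorem}

Both coefficients are finite under (C2), since $|\psi''|\le\psi'\le1/4$. The
fourth moment cannot be dropped in general: at $\beta_0=0$, it is equivalent to
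the finiteness of $\bar\lambda$ in every direction $u$.

Stopping the calculation behind Lemma~\ref{lem:local} one order earlier gives
Theorem~2 of \citet{hayashida2026}.

\begin{theorem}[Quadratic law for recoverability]
\label{thm:quadratic}
Suppose that (C2) holds. As $\rho\to0$, uniformly in $(\pi,\beta_0,u)$,
\[
R_m^*(\theta)=m\xi\rho^2+o(\rho^2),\qquad
\xi=\frac v2\,\E\bigl[\psi'(X^\top\beta_0)(X^\top u)^2\bigr].
\]
\end{theorem}

\subsection{Implications for model selection}
\label{sec:implications}

For $n$ independent observations $(X_i,Y_i)$, let $\ell_n(\theta)$ be the
mixture log-likelihood and let $\hat\ell_{n,K}$ be the supremum of the
log-likelihood over $K$-component models. The second component adds $p+1$
parameters, so
\[
\BIC(1)-\BIC(2)=2(\hat\ell_{n,2}-\hat\ell_{n,1})-(p+1)\log n.
\]

\begin{corollary}[Detection without recovery]
\label{cor:gap}
Suppose that (C2) holds, and fix $(\pi,\beta_0,u)$ with $J_m>0$. Let the sample
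of size $n$ be drawn under $\theta_n=(\pi,\beta_0,\rho_nu)$, where $\rho_n\to0$
and $n\rho_n^4/\log n\to\infty$, as for $\rho_n=n^{-1/5}$. Then:
\begin{enumerate}
\item $nD_m^*(\theta_n)/\log n\to\infty$ and $R_m^*(\theta_n)\to0$.
\item $\E|\Pr(Z=1\mid X,Y)-\pi|\to0$. The expected posterior entropy of $Z$
tends to its prior entropy, and the Bayes error tends to $\min(\pi,1-\pi)$.
\item $\ell_n(\theta_n)-\hat\ell_{n,1}=n\rho_n^4\{J_m+o_p(1)\}$, and
$\Pr\{\BIC(2)<\BIC(1)\}\to1$.
\end{enumerate}
\end{corollary}

This recovers Corollary~1 of \citet{hayashida2026}, where we understand a
BIC-consistent selector to be one that agrees with BIC with probability tending
to one. The hypothesis $J_m>0$ is among their assumptions. It holds whenever
$m\ge2$, because $\bar\lambda>0$. It is needed for $m=1$, since
$D_1^*$ vanishes identically when $X\equiv1$.

\section{Concluding Remarks}
\label{sec:discussion}

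The quartic law follows from the orthogonality of single trials and pairs of
trials, together with the convexity of the one-component fitting problem. The
product over trials is available for any link function. The logistic link is
used for two further properties: its log-likelihood is concave, and a shift of
the linear predictor changes the likelihood by a factor that is controlled
uniformly in the baseline. Uniformity of this kind is familiar from the
self-concordant analysis of logistic regression \citep{bach2010}.

We have considered only the information gap. The recoverability-aware BIC and
the entropy-regularized estimator of \citet{hayashida2026} involve the
posterior entropy at a fitted parameter, and their analysis is outside the
scope of this paper.

\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

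\begin{center}
{\Large\bf Supplementary Material for ``A Short Proof of the Information Gap in
Binomial Logistic Mixtures''}
\end{center}

\section{Proofs for Section~\ref{sec:local}}

\subsection{Proof of Lemma~\ref{lem:local}}
\label{sec:SM-lemma}

\begin{proof}
All implied constants depend only on $m$. Put $q=\psi(t)$, $w=q(1-q)$ and
$c=1/2-q$, so that $\psi'(t)=w$ and $\psi''(t)=2cw$. The claimed leading term
is
\begin{equation}\label{eq:target}
\frac12\left\{mw\,(vcs^2-r)^2+\binom m2w^2\,(vs^2)^2\right\}.
\end{equation}
If $\delta>1$, this is $O(\delta^4)$, and so is the divergence, which is at
most $m(|s|+|r|)$ by \eqref{eq:lip}. We may therefore assume $\delta\le1$.

Realize $f_t$ as the law of $Y=B_1+\dots+B_m$ with independent
$B_j\sim\Ber(q)$, and write $\E_t$ for the corresponding expectation. Set
\[
\epsilon_j=B_j-q,\qquad S_1=\sum_j\epsilon_j,\qquad
S_2=\sum_{j<k}\epsilon_j\epsilon_k.
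\]
The $\epsilon_j$ are independent with mean zero and variance $w$, so
\begin{equation}\label{eq:orth}
\E_t[S_1^2]=mw,\qquad \E_t[S_2^2]=\binom m2w^2,\qquad \E_t[S_1S_2]=0.
\end{equation}

Let $|a|\le1$. Checking the two values of $B_j$ shows that the likelihood ratio
of $\Ber(\psi(t+a))$ to $\Ber(q)$ is $1+d\epsilon_j$, where
\[
d=\frac{\psi(t+a)-q}{q(1-q)}=\frac{e^a-1}{1+q(e^a-1)}=a+ca^2+O(|a|^3).
\]
The remainder is uniform in $q$ because $1+q(e^a-1)\ge e^{-1}$. Multiplying
over the trials and using $|\epsilon_j|\le1$, we get
\begin{equation}\label{eq:product}
\frac{f_{t+a}(Y)}{f_t(Y)}=\prod_{j=1}^m(1+d\epsilon_j)
=1+aS_1+a^2(cS_1+S_2)+O(|a|^3).
\end{equation}
Under the weights $\pi$ and $1-\pi$, the shifts $a=(1-\pi)s$ and $a=-\pi s$
have mean zero and second moment $vs^2$. Hence the ratios
$G=g_{t,s}(Y)/f_t(Y)$ and $L=f_{t+r}(Y)/f_t(Y)$ satisfy
\begin{equation}\label{eq:ratios}
G=1+vs^2(cS_1+S_2)+O(\delta^3),\qquad L=1+rS_1+O(\delta^4).
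\end{equation}

Taylor's formula for $x\log x$ gives $G\log(G/L)=G-L+(G-L)^2/(2\zeta)$ for some
$\zeta$ between $G$ and $L$. Both ratios have mean one, equal $1+O(\delta)$,
and are at least $e^{-m}$ by \eqref{eq:lip}. Thus $1/\zeta=1+O(\delta)$ and
\begin{equation}\label{eq:quad}
\E_t[G\log(G/L)]=\frac{1+O(\delta)}2\,\E_t[(G-L)^2].
\end{equation}
The left side is $\KL(g_{t,s}\,\|\,f_{t+r})$. On the right,
\[
G-L=(vcs^2-r)S_1+vs^2S_2+O(\delta^3),
\]
and the coefficients of $S_1$ and $S_2$ are $O(\delta^2)$. By \eqref{eq:orth},
the right side of \eqref{eq:quad} equals \eqref{eq:target} up to $O(\delta^5)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quartic}}
\label{sec:SM-quartic}

\begin{proof}
Write $T=X^\top\beta_0$ and substitute $\gamma=\beta_0+\rho^2b$. Then
$\rho^{-4}D_m^*(\theta)=\inf_{b\in\R^p}F(b)$, where
\[
F(b)=\rho^{-4}\,
\E\bigl[\KL(g_{T,\rho X^\top u}\,\|\,f_{T+\rho^2X^\top b})\bigr].
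\]
This function is finite by \eqref{eq:lip}, and convex because $\log f_t(y)$ is
concave in $t$. Replacing the divergence by the leading term of
Lemma~\ref{lem:local} turns $F$ into
\[
\Psi(b)=\frac m2\,\E\left[
\frac{\{v\psi''(T)(X^\top u)^2/2-\psi'(T)X^\top b\}^2}{\psi'(T)}\right]
+\frac{m(m-1)}4\bar\lambda,
\]
whose infimum is $J_m$ by definition. The matrix $M=\E[\psi'(T)XX^\top]$ is
positive definite and continuous in $\beta_0$, so its eigenvalues are at least
some $\mu>0$ on $\cB$. Completing the square gives
\[
\Psi(b)=J_m+\frac m2(b-b^*)^\top M(b-b^*),\qquad
b^*=\frac v2M^{-1}\E\bigl[\psi''(T)(X^\top u)^2X\bigr].
\]

By (C2), there is a constant $C$, independent of $\theta$, that bounds both
$\|u\|$ and $\|b^*\|+1$. Put $W=C(1+\|X\|)\ge1$. For $\|b\|\le C$,
Lemma~\ref{lem:local} applies with $\delta=\rho W$. Denoting its implied
constant by $C_m$, we obtain
\begin{equation}\label{eq:approx}
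\sup_{\|b\|\le C}|F(b)-\Psi(b)|\le\eta:=C_m\,\E\bigl[W^4\min(1,\rho W)\bigr].
\end{equation}
The bound $\eta$ depends on $\theta$ only through $\rho$. It tends to zero by
dominated convergence, and it is $O(\rho)$ if $\E[\|X\|^5]<\infty$.

Let $N$ be the closed unit ball centered at $b^*$, on which \eqref{eq:approx}
applies. Once $\eta<m\mu/4$, every boundary point $b$ of $N$ satisfies
\[
F(b)\ge J_m+m\mu/2-\eta>J_m+\eta\ge F(b^*).
\]
By convexity along rays from $b^*$, we have $F>F(b^*)$ outside $N$ as well.
Hence $\inf_{\R^p}F=\inf_NF$, which is within $\eta$ of $\inf_N\Psi=J_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quadratic}}

\begin{proof}
Let $0<|s|\le1$ and $|a|\le|s|$. By \eqref{eq:product} and \eqref{eq:ratios},
$f_{t+a}/f_t=1+aS_1+O(s^2)$ and $g_{t,s}/f_t=1+O(s^2)$. These two ratios have
the three properties used to derive \eqref{eq:quad}, with $\delta=|s|$, so
$\KL(f_{t+a}\,\|\,g_{t,s})=m\psi'(t)a^2/2+O(|s|^3)$. Averaging over the two
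shifts gives
\[
\pi\KL(f_{t+(1-\pi)s}\,\|\,g_{t,s})+(1-\pi)\KL(f_{t-\pi s}\,\|\,g_{t,s})
=\frac{mv}2\psi'(t)s^2+O\bigl(s^2\min(1,|s|)\bigr),
\]
with a constant depending only on $m$. This also holds for $s=0$, and for
$|s|>1$, where the left side is at most $2m|s|$ by \eqref{eq:lip}. Set
$t=X^\top\beta_0$ and $s=\rho X^\top u$, and take expectations. Since $\|u\|$
is bounded, dominated convergence shows that the remainder is uniformly
$o(\rho^2)$.
\end{proof}

\section{Proofs for Section~\ref{sec:implications}}

\subsection{Proof of Corollary~\ref{cor:gap}}

Part~3 uses the convexity lemma of \citet[Section~6]{pollard1991}: if random
convex functions on $\R^p$ converge in probability at each point to a finite
nonrandom function, then they converge to it uniformly in probability on every
compact set.

\begin{proof}
Part~1 is immediate from Theorems~\ref{thm:quartic} and~\ref{thm:quadratic}.

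For part~2, let $\tau=\Pr(Z=1\mid X,Y)$. The posterior and prior log-odds
differ by $\log\{f_{X^\top\beta_1}(Y)/f_{X^\top\beta_2}(Y)\}$, whose absolute
value is at most $m\rho_n|X^\top u|$ by \eqref{eq:lip}. Since $\psi'\le1/4$ and
$\E[(X^\top u)^2]=1$, we have $\E|\tau-\pi|\le m\rho_n/4\to0$. The posterior
entropy and $\min(\tau,1-\tau)$ are continuous functions of $\tau\in[0,1]$,
which gives the other two limits.

For part~3, put $T_i=X_i^\top\beta_0$ and
\[
\widehat F_n(b)=\frac1{n\rho_n^4}\sum_{i=1}^n
\log\frac{g_{T_i,\rho_nX_i^\top u}(Y_i)}{f_{T_i+\rho_n^2X_i^\top b}(Y_i)}.
\]
This function is convex, and
$\ell_n(\theta_n)-\hat\ell_{n,1}=n\rho_n^4\inf_b\widehat F_n(b)$. Fix $b$, and
enlarge $C$ in \eqref{eq:approx} so that $\|b\|\le C$. The mean of
$\widehat F_n(b)$ is $F(b)$, which tends to $\Psi(b)$. In the setting of
Lemma~\ref{lem:local} we have $\log(g_{t,s}/f_{t+r})=O(\delta^2)$, by
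\eqref{eq:lip} if $\delta>1$, and by \eqref{eq:ratios} and $G,L\ge e^{-m}$ if
$\delta\le1$. Each summand thus has second moment $O(\rho_n^4\E[W^4])$, and the
variance of $\widehat F_n(b)$ is $O(1/(n\rho_n^4))=o(1)$.

It follows that $\widehat F_n(b)\to\Psi(b)$ in probability for every $b$, and
the convexity lemma makes the convergence uniform on $N$. The last paragraph of
Section~\ref{sec:SM-quartic}, with $\widehat F_n$ in place of $F$ and
$\eta=\sup_N|\widehat F_n-\Psi|$, gives $\inf_b\widehat F_n(b)=J_m+o_p(1)$.
Finally, $\hat\ell_{n,2}\ge\ell_n(\theta_n)$, so
\[
\BIC(1)-\BIC(2)\ge2n\rho_n^4\{J_m+o_p(1)\}-(p+1)\log n,
\]
and the right side is positive with probability tending to one.
\end{proof}

\end{document}
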